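# Parameter estimation with private regressors over finite-rate links: the optimal robust convergence rate at a fusion node

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast a fusion node can learn a bounded constant vector in $\mathbb R^n$ from agents whose regressors it does not know exactly. Agent $i$ has a regressor of rank $r_i<n$, sends $u_i$ bits per second and receives $v_i$. Estimators must converge exponentially and have finite gain from bounded measurement noise. For regressors in general position, the supremum of the attainable exponents is the supremum of all $\rho$ such that
$$\sum_{i}\ \max_{j\in\{0,\dots,r_i\}}\min\Big\{j\rho,\ u_i-j\big((n-r_i)\rho-v_i\big)^+\Big\}\ \ge\ n\rho .$$
This formula gives the exact trade-off between transmitting regressors and receiving estimates. Its converse covers nonlinear interactive protocols, persists under arbitrarily small regressor uncertainty, and yields an upper bound for every prescribed network topology. For identical agents with fixed bit rates, the optimal exponent stays bounded as the network grows, whereas it grows linearly when the regressors are public.

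## 1. Introduction

Identification in sensor networks and cooperative adaptive control often reduces to a linear regression whose equations are spread over many agents. No agent can solve it alone, and convergence rests on cooperative persistence of excitation (Chen et al., 2014). Each regressor is known only to its owner, so a transmitted measurement is of little use without further information.

Two kinds of architecture supply that information. In consensus+innovations schemes (Kar and Moura, 2013), estimates travel to the agents, which compare them with their own data. In the hierarchical scheme of Méndez-Castillo et al. (2026), the regressors travel with the measurements and the estimator runs afterwards. Those authors prove exponential convergence on ideal links and a bounded error under a fixed quantizer. Their work raises a basic question for digital links: how much of a regressor has to be transmitted, and how much of that traffic can be replaced by sending estimates back?

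Data-rate theorems give sharp limits when the model matrices are public (Tatikonda and Mitter, 2004; Matveev and Savkin, 2009; Liberzon and Mitra, 2018). For locally known equations, Lei et al. (2020) obtain exponential convergence at finite bit rates, and Gan et al. (2026) analyze tracking with compressed messages. These works study particular algorithms. Luo and Tsitsiklis (1994) bound the number of smooth real-valued messages needed for fusion. Closest to the present problem are Vempala et al. (2020) and Ghadiri et al. (2024), who bound the total number of bits needed for distributed linear systems and regression, up to logarithmic factors. To our knowledge, the optimal exponent under separate transmit and receive budgets has not been determined.

The contributions are the following.

- For noise-robust estimation at a fusion node, with regressors in general position, we find the optimal exponent for all ranks and bit rates (Theorem 2).
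- We show that private regressors can cost an unbounded factor. An agent with $u_i+v_i\le(n-r_i)\rho$ contributes nothing towards the exponent $\rho$, however many such agents there are.
- We extend the converse to arbitrary prescribed directed and switching topologies (Corollary 4).

The main tool is an incidence inequality for affine planes (Lemma 5).

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $a^+=\max\{a,0\}$, and $|E|$ is Lebesgue measure. Shannon entropy $H$, differential entropy $\mathsf h$ and $\log$ use base 2. A dyadic cube of level $s$ is a half-open grid cube of side $2^{-s}$.

## 2. Problem statement and preliminaries

Agents $i=1,\dots,N$ measure an unknown $\theta\in[0,1]^n$ through
$$y_i(t)=C_i(t)\theta+\eta_i(t),\qquad C_i(t)=S_i(t)A_i. \tag{1}$$
The matrix $A_i\in\mathbb R^{r_i\times n}$ has rank $r_i$, with $1\le r_i<n$. The given signal $S_i$ is bounded, and $\int_0^{T_0}S_i^\top S_i\,dt\succ0$ for some $T_0$. A bounded regressor factors in this way when the rows of $A_i$ are a basis of the directions it excites. We write $\|\eta\|_\infty=\sup_{i,t}\|\eta_i(t)\|$.

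Let $k_i=n-r_i$. The regressors are *private* in the sense that
$$A_i=\bar A_i+B_iD_i,\qquad B_i\in[0,1)^{r_i\times k_i}, \tag{2}$$
where only agent $i$ knows $B_i$. The matrices $\bar A_i$ and $D_i\in\mathbb R^{k_i\times n}$ are public, and together their rows form a basis of $\mathbb R^n$. Thus (2) is a coordinate chart for the row space of $A_i$. Scaling down $D_i$ makes the uncertainty as small as desired.

The agents communicate with a fusion node. A *protocol* fixes in advance the instants and order of all transmissions. During $[0,t]$, agent $i$ sends at most $u_it$ bits and receives at most $v_it$ bits. Each bit is an arbitrary measurable function of what its sender knows. The fusion node outputs $\hat\theta(t)$.

**Definition 1.** An exponent $\rho>0$ is *achievable* if some protocol and some $K$ satisfy
$$\|\hat\theta(t)-\theta\|\le K\big(2^{-\rho t}+\|\eta\|_\infty\big) \tag{3}$$
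for all $t\ge0$, all $\theta$, all $B_1,\dots,B_N$ and all bounded noises.

**Assumption 1 (general position).** We have $\sum_ir_i\ge n$. For all $B_i\in[0,1]^{r_i\times k_i}$, any $n$ of the rows of $A_1,\dots,A_N$ are linearly independent.

When $\sum_i r_i\ge n$, this holds for generic $\bar A_i$ and small $D_i$.

### 2.1 Estimation with public regressors

If everyone knows the matrices $B_i$, the standard counting bound is tight.

**Proposition 1.** Under Assumption 1 and with public regressors, the supremum of achievable exponents is
$$\rho_{\rm pub}=\sup\Big\{\rho>0:\ \sum_i\min\{r_i\rho,u_i\}\ge n\rho\Big\}.$$

Here and below, $\sup\emptyset=0$. The receive rates $v_i$ play no role in this benchmark. Proofs are collected in Appendix A.

## 3. Estimation with private regressors

The optimal protocol mixes the two architectures. Consider one equation of one agent, $\bar y=(\bar a^\top+b^\top D)\theta+\nu$, where $b$ is private and $\nu$ is noise. At stage $l$, the fusion node holds an estimate $\theta_l$ whose error is of order $\delta_l=2^{-ml}$. The integers $m$ and $m_0$ are design parameters.

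**Estimate feedback.** The node refines a point $\hat z\approx D\theta_l$ stored by the agent.

**Regressor transmission.** The agent refines an approximation $\hat b\approx b$ stored by the node.

**Residual transmission.** The agent computes $e=\bar y-b^\top\hat z$ and sends
$$\lfloor e/\delta_{l+1}\rfloor \bmod 2^{m+m_0}. \tag{4}$$

**Parameter update.** The node forms $\hat e=\bar a^\top\theta_l+\hat b^\top(D\theta_l-\hat z)$, which satisfies
$$e-\hat e=(\bar a^\top+\hat b^\top D)(\theta-\theta_l)+(b-\hat b)^\top(D\theta-\hat z)+\nu. \tag{5}$$
It obtains $\theta_{l+1}$ from $n$ such equations, neglecting the last two terms.

**Remark 1.** The middle term of (5) is a product of two errors, so the precisions of $\hat b$ and $\hat z$ only need to add up to that of $\theta_l$. An agent that uses $j$ equations therefore spends $jw_i(\rho)$ bits per second on regressors, where
$$w_i(\rho)=(k_i\rho-v_i)^+ .$$
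Those equations carry at most $j\rho$ useful bits per second. The best choice of $j$ yields
$$\phi_i(\rho)=\max_{j\in\{0,\dots,r_i\}}\min\{j\rho,\ u_i-jw_i(\rho)\}. \tag{6}$$

The ratio $\phi_i(\rho)/\rho$ is nonincreasing. Define
$$\rho^*=\sup\Big\{\rho>0:\ \sum_{i=1}^N\phi_i(\rho)\ge n\rho\Big\}.$$

**Theorem 2.** Consider (1)–(2), with achievability as in Definition 1.

(a) Every achievable $\rho$ satisfies $\sum_i\phi_i(\rho)\ge n\rho$. This part does not need Assumption 1.

(b) Under Assumption 1, every $\rho\in(0,\rho^*)$ is achievable.

**Remark 2.** The value $\rho^*$ does not depend on the size of $D_i$. Calibrating the regressors to any finite accuracy leaves the whole gap between $\rho^*$ and $\rho_{\rm pub}$ in place.

**Corollary 3.** Under Assumption 1, suppose all agents have the same $r,u,v$. Put $\sigma=n/N$ and $j=\lceil\sigma\rceil$. Then
$$\rho^*=\min\Big\{\frac u\sigma,\ \frac{u+jv}{\sigma+j(n-r)}\Big\},\qquad \rho_{\rm pub}=\frac{Nu}{n}.$$
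In particular, $\rho^*\le(u+v)/(n-r)$ for every $N$.

## 4. Arbitrary topologies

Now remove the fusion node. The agents exchange bits, by unicast or broadcast, along any sequence of directed graphs with a schedule fixed in advance. Let $u_i$ and $v_i$ bound the total rates at which agent $i$ sends and receives.

**Corollary 4.** If the estimate of agent 1 satisfies (3), then
$$r_1\rho+\sum_{i\ge2}\phi_i(\rho)\ge n\rho. \tag{7}$$
Conversely, suppose Assumption 1 holds and $u_1,v_1$ are large enough. Then the star centered at agent 1 attains every exponent below the supremum of the solutions of (7).

## 5. Discussion

The two architectures correspond to the endpoints of (6). When $v_i=0$, each equation in use must be described in full, at a cost of $k_i\rho$. When $v_i\ge k_i\rho$, the agent can follow the estimate and residuals suffice. In between, one received bit replaces one transmitted bit for each equation in use.

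The converse says that this cost is indivisible. An agent that delivers slightly more than $j$ equations' worth of information must pay for $j+1$ regressor rows. Neither time sharing nor nonlinear coding smooths the jumps.

The protocol combines familiar devices: zooming (Brockett and Liberzon, 2000), binning against side information (Wyner and Ziv, 1976), and sending only middle digits (Ghadiri et al., 2024). The converse uses the rectangle property of protocols (Kushilevitz and Nisan, 1997). Similar integer jumps occur in the dimension of unions of lines and planes (Zahl, 2023; Gan, 2023). The proof of Lemma 5 borrows scale-by-scale entropy counting from Hochman (2014), and the pairing of dual scales from Dolgopyat's method as used by Dyatlov and Jin (2018). No theorem from these works is invoked.

The results have three limits. The converse uses the noise term in (3), so it does not cover estimators that work only on exact data. For a given multi-hop graph, (7) is only an upper bound. Finally, nothing is claimed at $\rho=\rho^*$ or about the size of $K$.

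## 6. Numerical examples

The table evaluates Corollary 3 for $n=3$, $r=1$ and $u=1$.

| $N$ | $\rho^*$, $v=0$ | $\rho^*$, $v=1$ | $\rho^*$, $v=3$ | $\rho_{\rm pub}$ |
|---|---|---|---|---|
| 3 | 0.333 | 0.667 | 1.000 | 1.000 |
| 10 | 0.435 | 0.870 | 1.739 | 3.333 |
| 100 | 0.493 | 0.985 | 1.970 | 33.333 |

Three agents with one bit per second of feedback outperform any number of agents with none.

To see the jumps, take $r_i=k_i=2$, $v_i=0$ and $\rho=1$. Then $\phi_i=0$ for $u_i\le2$. It rises to 1 at $u_i=3$, stays there until $u_i=5$, and reaches 2 at $u_i=6$.

## 7. Conclusion

For private regressors in general position, the best noise-robust convergence rate at a fusion node is given by an explicit formula. It is approached by transmitting part of the regressor and feeding back part of the estimate. The exact rate on a given multi-hop network, and the rate without the robustness requirement, remain open.

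## Appendix A. Proofs

### A.1 Proof of Theorem 2(b)

Constants $C$ in this subsection do not depend on $m$, $J$ or time. By least squares on $[0,T_0]$, agent $i$ first obtains $\bar y_i=A_i\theta+\nu_i$, with $\bar\nu:=\max_i\|\nu_i\|\le C\|\eta\|_\infty$.

*Shares.* Choose $\rho'>\rho$ with $\sum_i\phi_i(\rho')\ge n\rho'$. Agents with $\phi_i(\rho')=0$ take no part. For the others, let $j_i$ attain (6) at $\rho'$, and put
$$\sigma_i=\phi_i(\rho')/\rho',\qquad \alpha_i=\min\{1,v_i/(k_i\rho')\}.$$
Then $\sigma_i\le j_i$, $\sum_i\sigma_i\ge n$, and
$$\rho'\big(\sigma_i+j_ik_i(1-\alpha_i)\big)\le u_i,\qquad \rho'k_i\alpha_i\le v_i. \tag{8}$$

*Schedule.* Frame $f\ge0$ consists of stages $fJ,\dots,fJ+J-1$ and lasts $mJ/\rho$ seconds. Form a list in which each of the first $j_i$ rows of each agent $i$ appears $\lceil J\sigma_i/j_i\rceil\le J$ times consecutively. Keep the first $nJ$ entries and assign them cyclically to the $J$ stages (McNaughton, 1959). Each stage receives $n$ distinct rows, and agent $i$ is used at most $J\sigma_i+r_i$ times per frame.

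By Assumption 1 and compactness, the inverse of any matrix of $n$ such rows has norm at most some $\Gamma$. Put $K_0=\sqrt n\max\{1,3\Gamma\}$ and $\theta_0=0$. The node processes the stages in order at the end of each frame. It skips any update of norm greater than $2K_0\delta_l$, so that always
$$\|\theta_{l+1}-\theta_l\|\le2K_0\delta_l. \tag{9}$$

*Feedback.* The reference $\hat z_{i,f}$ used in frame $f\ge1$ is $D_i\theta_{(f-1)J}$, rounded to a grid of mesh $\delta_{(f-1)J}^{\alpha_i}$. It is sent during frame $f-1$. If $f=0$ or $\alpha_i=0$, take $\hat z_{i,f}=0$ and send nothing. By (9),
$$\|D_i\theta_l-\hat z_{i,f}\|\le C\,2^{-\alpha_i(f-1)mJ}\qquad(l\ge fJ). \tag{10}$$
Hence the next reference can be specified with $k_i\alpha_imJ+C$ bits.

*Regressors.* By the end of frame $f$, agent $i$ has sent $\lceil(1-\alpha_i)fmJ\rceil+3mJ$ binary digits of each entry in the first $j_i$ rows of $B_i$. The initial $3mJ$ digits are sent in a finite start-up period.

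*Accuracy.* Suppose $\|\theta_l-\theta\|\le K_0\delta_l$ and $\bar\nu\le\delta_{l+1}$, with $l$ in frame $f$. By (10), the middle term of (5) is at most $C2^{-(f+2)mJ}$ in absolute value. For large $m$ this is at most $\delta_{l+1}$.

It follows that $|e-\hat e|\le C\delta_l$. For a suitable $m_0$ independent of $m$, the message (4) therefore determines $\lfloor e/\delta_{l+1}\rfloor$. The node then knows the first term of (5) within $3\delta_{l+1}$ for $n$ rows. Solving gives $\|\theta_{l+1}-\theta\|\le K_0\delta_{l+1}$, and this update is not skipped.

The induction continues until the first $l$ with $\bar\nu>\delta_{l+1}$. By (9), all later errors are at most $5K_0\delta_l\le5K_02^m\bar\nu$. Outputting the latest estimate gives (3).

*Rates.* Per frame, agent $i$ sends at most
$$(J\sigma_i+r_i)(m+m_0)+j_ik_i\big((1-\alpha_i)mJ+1\big)$$
bits. By (8) and $\rho<\rho'$, both link budgets are respected when $m$ and $J$ are large. ∎

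### A.2 Auxiliary lemma for Theorem 2(a)

Fix $r,k\ge1$ and $R>0$. A pair $(B,y)\in[0,1)^{r\times k}\times\mathbb R^r$ describes the plane of points $\xi=(x,z)$ with $x+Bz=y$. Let
$$\kappa_\delta(\nu)=c_r\delta^{-r}e^{-\|\nu\|/\delta}$$
be normalized to a probability density on $\mathbb R^r$. For a bounded measurable set $E$ of pairs and a set $U$ of matrices, define
$$G_U^\delta(\xi)=\int_U\int 1_E(B,y)\,\kappa_\delta(y-x-Bz)\,dy\,dB\ \le1 .$$
We omit $U$ when it is the whole cube. Thus $G^\delta(\xi)$ is the likelihood of $E$ at $\xi$, blurred at scale $\delta$.

For $q\ge2$,
$$\kappa_\delta(\nu+\tau)\le e^{\|\tau\|/\delta}\kappa_\delta(\nu),\qquad \kappa_\delta\le q^r\kappa_{q\delta}, \tag{11}$$
$$\int_{\|\tau\|\le2rq\delta}\kappa_\delta(\nu-\tau)\,d\tau\le C(q\delta)^r\kappa_{q\delta}(\nu), \tag{12}$$
where $C$ depends only on $r$. To obtain (12), apply Markov's inequality to $e^{\|W\|/(q\delta)}$, where $W$ has density $\kappa_\delta$.

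The lemma says that, outside a small set, a likelihood that is sharp in more than $j$ directions must be small.

**Lemma 5.** For each $\varepsilon>0$ there is $c=c(r,k,\varepsilon)\ge1$ with the following property. Let $q\ge2$, and let $\delta$ be small enough in terms of $r,k,R,\varepsilon,q$. For any $E$, any $\gamma>0$ and any $j\in\{0,\dots,r-1\}$, put $\lambda=\delta^{-\varepsilon}(\delta^k/\gamma)^{j+1}$ and
$$X=\{\xi:\ \|z\|\le R,\ \ G^\delta(\xi)>c\,q^jG^{q\delta}(\xi),\ \ G^\delta(\xi)\ge\lambda\}.$$
Then $\int_XG^\delta\le\gamma|E|$.

*Proof.* Suppose $\mu:=\int_XG^\delta>\gamma|E|$. Draw $(B,y,\xi)$ with density
$$\mu^{-1}1_X(\xi)\,1_E(B,y)\,\kappa_\delta(\nu),\qquad \nu=y-x-Bz.$$
Below, $C$ depends only on $r,k$. Terms $O(1)$ may depend on all fixed parameters, but not on $\delta,E,\gamma$.

Let $g$ be an integer, chosen in Step 5 in terms of $r,k,\varepsilon$. Let $p$ be the least multiple of $g$ with $k\sqrt r\,2^{-p}\le\delta$. Denote by $U_s$ and $Q_s$ the dyadic cubes of level $s$ containing $B$ and $z$. For $s=0,g,\dots,p$, we pair level $s$ of $B$ with level $p-s$ of $z$.

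**Step 1: most levels are good.** Choose $R_1$ with $q^re^{-R_1/2}\le1/g$. Set $R_2=4R_1+rq+2$ and $\chi=1/(6rq)$. Choose an integer $g'\ge g$ with $2^{-g'}\le\chi$, and set
$$\beta=2^{-rkg'}/g,\qquad \beta'=\beta e^{-4R_1-2}.$$
Define the profile
$$F_U(\tau;\xi)=\ln\frac{G_U^\delta(x+\tau,z)}{G_U^\delta(x,z)}.$$
By (11), it is $1/\delta$-Lipschitz in $\tau$. A *child* of $U_s$ is a subcube $V$ of level $s+g'$. Its *weight* at $\xi$ is its conditional probability $G_V^\delta(\xi)/G_{U_s}^\delta(\xi)$.

Call the sample *good at $s$* if:

1. $G_{U_s}^{q\delta}(\xi)\le g\,c^{-1}q^{-j}G_{U_s}^\delta(\xi)$;
2. $\|\nu\|\le R_1\delta$;
3. the child containing $B$ has weight at least $\beta$;
4. $|F_V(\tau;\xi)-F_{U_s}(\tau;\xi)|\le\chi$ for all $\|\tau\|\le R_2\delta$ and all children $V$ of weight at least $\beta'$.

Given $\xi$, both $G_{U_s}^{q\delta}/G_{U_s}^\delta$ and $\kappa_{q\delta}(\nu)/\kappa_\delta(\nu)$ have mean $G^{q\delta}/G^\delta<c^{-1}q^{-j}\le1$. The second ratio is at least $q^{-r}e^{\|\nu\|/(2\delta)}$. By Markov's inequality, conditions 1 and 2 each fail with probability at most $1/g$. So does condition 3, because there are $2^{rkg'}$ children.

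For fixed $\tau$ with $\|\tau\|\le R_2\delta$,
$$M_s(\tau):=e^{F_{U_s}(\tau;\xi)}=\mathbb E\big[\kappa_\delta(\nu-\tau)/\kappa_\delta(\nu)\ \big|\ \xi,U_s\big]$$
is a martingale with values in $[e^{-R_2},e^{R_2}]$. Orthogonality of its increments gives
$$\sum_s\mathbb E(M_{s+g'}-M_s)^2\le g'e^{2R_2}.$$
Take a $\chi\delta/4$-net of these $\tau$, which has $O(1)$ points. If condition 4 fails, then at some net point
$$\mathbb E\big[(M_{s+g'}-M_s)^2\mid\xi,U_s\big]\ge\beta'(e^{-R_2}\chi/2)^2.$$
The failure probabilities of condition 4 thus sum to $O(1)$, and
$$\sum_{s=0,g,\dots,p}\Pr(\text{not good at }s)\le 3p/g^2+O(1). \tag{13}$$

**Step 2: the profile is almost monotone along certain shifts.** Fix a sample that is good at $s$, and write $U=U_s$ and $F=F_U(\cdot\,;\xi)$. Let $\mathcal B$ be the union of the children of weight at least $\beta$ at $\xi$. Let $\mathcal Z$ be the set of $z'\in Q_{p-s}$ such that $(B,y,\xi')$ is good at $s$ for some $\xi'=(x',z')$. Then $B\in\mathcal B$ and $z\in\mathcal Z$.

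Take such a $\xi'$, with $\nu'=y-x'-Bz'$. For $\tilde B\in U$, put
$$d(\tilde B)=(x'+\tilde Bz')-(x+\tilde Bz)=\nu-\nu'+(\tilde B-B)(z'-z).$$
The last product has norm at most $\delta$, so $\|d(\tilde B)\|\le(2R_1+1)\delta$. By (11), every child $V\subset\mathcal B$ has weight at least $\beta'$ at $\xi'$.

On $V$, the function $d$ varies by at most $\chi\delta$. Hence, for $\tilde B\in V$,
$$\big|\ln G_V^\delta(x'+\tau,z')-\ln G_V^\delta(x+\tau+d(\tilde B),z)\big|\le\chi .$$
Applying condition 4 at both $\xi$ and $\xi'$ gives
$$\big|F_U(\tau;\xi')-F(\tau+d(\tilde B))-a_V\big|\le3\chi\qquad\big(\|\tau\|\le(R_2-2R_1-1)\delta\big),$$
where $a_V=\ln[G_V^\delta(\xi)/G_V^\delta(\xi')]$.

Subtract the same relation for $\tilde B=B$. With $h=(\tilde B-B)(z'-z)$, there is a constant $a$ such that $|F(\tau+h)-F(\tau)-a|\le6\chi$ for $\|\tau\|\le(rq+1)\delta$. Replacing $h$ by $-h$ if $a<0$, we obtain
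$$F(\tau+h)\ge F(\tau)-6\chi\qquad(\|\tau\|\le rq\delta). \tag{14}$$

**Step 3: the shifts lie near a small subspace.** Let $\omega=2^{-(k+1)g}$. We claim that all vectors $(\tilde B-B)(z'-z)$, with $\tilde B\in\mathcal B$ and $z'\in\mathcal Z$, lie within $\omega2^{-p}$ of one subspace $\mathcal W$ of dimension $r-j-1$.

Otherwise, we can pick $h_1,\dots,h_{r-j}$ among them, each farther than $\omega2^{-p}$ from the span of its predecessors. Choose their signs so that (14) holds. Note that $\omega2^{-p}\ge\omega'\delta$, where $\omega'=\omega2^{-g}/(k\sqrt r)$.

Consider the points $\sum_ln_lh_l$ with integers $0\le n_l\le q$. There are at least $q^{r-j}$ of them, they are $\omega'\delta$-separated, and their norms are at most $rq\delta$. Since $F(0)=0$, (14) gives $F\ge-1$ at each of them. Thus $F\ge-2$ on disjoint balls of radius $\omega'\delta/2$ around them. Integrating $e^F$ and using (12),
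$$q^{r-j}(\omega'\delta)^rG_U^\delta(\xi)\le C(q\delta)^rG_U^{q\delta}(\xi).$$
This contradicts condition 1 once $c>Cg(\omega')^{-r}$. We fix such a $c$, which does not depend on $q$.

**Step 4: counting cubes.** Let $N_B$ be the number of cubes of level $s+g$ meeting $\mathcal B$. Let $N_z$ be the number of cubes of level $p-s+g$ meeting $\mathcal Z$. Rescale $\mathcal B-B$ by $2^s$ and $\mathcal Z-z$ by $2^{p-s}$.

In the rescaled $\mathcal Z-z$, select a maximal sequence $z_1,\dots,z_\ell$, each farther than $2^{-g}$ from the span of its predecessors. The whole set lies within $2^{-g}$ of their span $\mathcal Y$, so $N_z\le C2^{g\ell}$.

By Cramer's rule, a unit vector of $\mathcal Y$ is a combination of $z_1,\dots,z_\ell$ with coefficients at most $C2^{gk}$. By Step 3, each rescaled matrix $b$ therefore satisfies
$$\big\|\Pi_{\mathcal W^\perp}\,b|_{\mathcal Y}\big\|\le C2^{gk}\omega=C2^{-g},$$
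where $\Pi$ denotes orthogonal projection. This confines $(j+1)\ell$ orthonormal coordinates of $b$, so $N_B\le C2^{g(rk-(j+1)\ell)}$. On good samples we conclude that
$$\log N_B+(j+1)\log N_z\le rkg+C. \tag{15}$$

**Step 5: summing over levels.** The set $\mathcal B$ is determined by $(\xi,U_s)$, and $\mathcal Z$ by $(B,y,Q_{p-s})$. Revealing whether the sample is good costs at most one bit. Hence (15) yields
$$H(U_{s+g}\mid\xi,U_s)+(j+1)H(Q_{p-s+g}\mid B,y,Q_{p-s})\le rkg+C+Cg\Pr(\text{not good at }s).$$
Sum over $s$, using the chain rule, (13) and $H(Q_0)=O(1)$:
$$H(U_{p+g}\mid\xi)+(j+1)H(Q_{p+g}\mid B,y)\le rkp+Cp/g+O(1). \tag{16}$$

The density of $B$ given $\xi$ is at most $1/G^\delta(\xi)\le1/\lambda$. The first entropy in (16) is thus at least $rkp+\log\lambda$.

The density of $(B,y,z)$ is at most $1/\mu$, and $(B,y)\in E$. Therefore
$$\mathsf h(z\mid B,y)\ge\log\mu-\log|E|>\log\gamma,$$
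and the second entropy is at least $kp+\log\gamma$.

Substitute these bounds, the value of $\lambda$, and $\log(1/\delta)=p+O(1)$ into (16). The result is $\varepsilon p\le Cp/g+O(1)$. For $g>2C/\varepsilon$ and small $\delta$, this is false. ∎

### A.3 Proof of Theorem 2(a)

Fix a protocol satisfying (3), and let $\varepsilon>0$. Put
$$t_l=l\Delta,\qquad T=L\Delta,\qquad \delta_l=2^{-\rho t_l},\qquad q=2^{\rho\Delta}\ge2.$$
The step $\Delta$ will be a large constant, and $L\to\infty$. Constants $C$ do not depend on $L$.

Draw $\theta,B_1,\dots,B_N$ independently and uniformly. Use the noise $\eta_i(t)=S_i(t)\nu_i$, with independent $\nu_i$ uniform in the ball of radius $\delta_L$. The data of agent $i$ then reduce to $(B_i,A_i\theta+\nu_i)$, which lies in a fixed bounded box. By (3),
$$\|\hat\theta(t_l)-\theta\|\le K'\delta_l\qquad(0\le l\le L), \tag{17}$$
with $K'$ independent of $\Delta$ and $L$.

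Let $\pi$ be the transcript up to time $T$. Fix an agent and drop its index. Use the coordinates $\xi=(\bar A\theta,D\theta)$. Let $E_l$ be the set of data in the box that produce this agent's messages in $\pi$ up to time $t_l$, given the messages it receives in $\pi$. Let $G_l^\delta$ be the function of A.2 for $E_l$.

The transcript equals $\pi$ exactly when each agent's data lie in its set $E_L$. These data are independent given $\theta$, and the noise density is at most $C\kappa_{\delta_L}$. Thus
$$\Pr(\pi\mid\theta)\le C\prod_iG_{i,L}^{\delta_L}(\xi_i). \tag{18}$$

**Step 1: a threshold for each agent.** Write $\phi=\phi(\rho)$ and $w=w(\rho)$, and let $j=\lfloor\phi/\rho\rfloor$. By (6),
$$j\rho\le\phi,\qquad\text{and}\qquad u-(j+1)w\le\phi\ \text{ if }j<r. \tag{19}$$
Let $c$ be given by Lemma 5 for the parameter $\varepsilon/(3\rho)$. Call a step $l\ge1$ *sharp* if
$$G_l^{\delta_l}(\xi)>e^4c\,q^j\,G_l^{\delta_{l-1}}(\xi).$$
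If $j=r$, no step is sharp, by (11). Call a sharp step *exceptional* if also
$$G_l^{\delta_l}(\xi)>2^{\varepsilon T-(j+1)wt_l}.$$

**Step 2: exceptional steps are unlikely.** Since $G\le1$, an exceptional step requires $(j+1)wt_l>\varepsilon T$. In that case $w=k\rho-v>0$, and $\delta_l$ is exponentially small in $T$.

Fix such an $l$ and one of the at most $2^{vt_l}$ strings the agent can receive. Its possible replies partition the data box into sets $E$. For each $E$, let $Y$ be the set of $\xi$, with $\theta\in[0,1]^n$, at which the step is exceptional. Let $Y'$ be the $2\delta_l$-neighborhood of $Y$ in the $x$ variable.

Apply Lemma 5 with $\delta=\delta_l$ and $\gamma=2^{-vt_l-\varepsilon T/(3n)}$. Its threshold satisfies $\lambda\le2^{2\varepsilon T/3-(j+1)wt_l}$. By (11), $Y'\subset X$ for large $T$.

For given $(B,y,z)$, suppose some $(x,z)\in Y$ has $\|y-x-Bz\|\le\delta_L$. Then the slice of $Y'$ at $z$ contains the ball of radius $\delta_l$ around $y-Bz$. That ball carries a fixed fraction of the mass of $\kappa_{\delta_l}(y-\cdot-Bz)$. Integrating over $(B,y,z)$ gives
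$$\Pr(\text{data}\in E,\ \xi\in Y)\le C\int_{X}G^{\delta_l}\le C\gamma|E|.$$
Now sum over $E$, the received strings, the steps and the agents. The probability that any step is exceptional is at most $CL\,2^{-\varepsilon T/(3n)}$, which tends to zero.

**Step 3: comparison with agents that ignore $\theta$.** For $\ell\in\{0,\dots,L\}$, define a *substitute agent* as follows. Until time $t_\ell$ it sends fair random bits. At the start of each step $l>\ell$, it draws new data with density proportional to
$$1_{E_{l-1}}(B,y)\ \kappa_{\delta_{l-1}}\big(y-(\bar A+BD)\hat\theta(t_{l-1})\big),$$
and follows the protocol on these data during that step. If $E_{l-1}$ is null, it acts arbitrarily.

When each agent $i$ is replaced by a substitute with index $\ell_i$, the transcript has a law $P_{\boldsymbol\ell}$ that does not involve $\theta$. This law is a product over the agents. When $E_L$ is not null, the agent's factor is at least
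$$\Lambda_\ell(\pi)=2^{-ut_\ell}\prod_{l>\ell}\frac{G_l^{\delta_{l-1}}(\hat\xi_{l-1})}{G_{l-1}^{\delta_{l-1}}(\hat\xi_{l-1})},$$
where $\hat\xi_l$ denotes the coordinates of $\hat\theta(t_l)$.

Consider a transcript $\pi$ of positive probability and a $\theta$ for which (17) holds and no step is exceptional. Let $\ell$ be the agent's last sharp step, or $0$ if there is none. Telescoping gives
$$G_L^{\delta_L}(\xi)=G_\ell^{\delta_\ell}(\xi)\prod_{l>\ell}\frac{G_l^{\delta_l}(\xi)}{G_l^{\delta_{l-1}}(\xi)}\cdot\frac{G_l^{\delta_{l-1}}(\xi)}{G_{l-1}^{\delta_{l-1}}(\xi)} .$$
The leading factor is at most $2^{\varepsilon T-(j+1)wt_\ell}$. Each first ratio is at most $e^4cq^j$. By (11) and (17), moving each second ratio from $\xi$ to $\hat\xi_{l-1}$ costs a factor bounded independently of $\Delta$ and $L$. So, for some $c_1$ independent of $\Delta$ and $L$,
$$G_L^{\delta_L}(\xi)\le c_1^L\,2^{\varepsilon T+(u-(j+1)w)t_\ell+j\rho(T-t_\ell)}\,\Lambda_\ell(\pi).$$
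Fix $\Delta$ so large that $c_1\le2^{\varepsilon\Delta}$ for every agent. By (19),
$$G_L^{\delta_L}(\xi)\le2^{(\phi+2\varepsilon)T}\Lambda_\ell(\pi). \tag{20}$$

**Step 4: volume count.** For each $\pi$, (17) confines $\theta$ to a set of volume at most $C2^{-n\rho T}$. Combining Step 2, (18) and (20),
$$1-o(1)\le C\,2^{-n\rho T}\,2^{(\sum_i\phi_i(\rho)+2N\varepsilon)T}\sum_{\boldsymbol\ell}\sum_\pi P_{\boldsymbol\ell}(\pi).$$
The double sum is at most $(L+1)^N$. Letting $L\to\infty$ gives $n\rho\le\sum_i\phi_i(\rho)+2N\varepsilon$, and $\varepsilon$ was arbitrary. ∎

### A.4 Proof of Proposition 1

Let $\rho$ be achievable, $I=\{i:r_i\rho\le u_i\}$ and $d=n-\sum_{i\in I}r_i$. If $d\le0$, the required inequality holds.

Otherwise, take zero noise and restrict $\theta$ to a $d$-dimensional disc on which the data of the agents in $I$ are constant. The transcript is determined by the bits that the other agents send. The resulting estimates must cover the disc with balls of radius $K2^{-\rho t}$, so $\sum_{i\notin I}u_i\ge d\rho$.

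For achievability, use A.1 with $\hat b=b$, $\hat z=0$, $j_i=r_i$ and $\sigma_i=\min\{r_i,u_i/\rho'\}$. ∎

### A.5 Proof of Corollary 3

The condition $\phi(\rho)\ge\sigma\rho$ holds exactly when some integer $j\in[\sigma,r]$ satisfies $u\ge\sigma\rho+j((n-r)\rho-v)^+$. The smallest such integer is the best choice, and solving for $\rho$ gives the formula. The value of $\rho_{\rm pub}$ follows from Proposition 1. ∎

### A.6 Proof of Corollary 4

Add a fusion node that relays every message instantly. This preserves each agent's budgets.

The node also keeps an estimate $\vartheta_t$, with $\vartheta_0=0$. At each integer time $t\ge1$, agent 1 considers the difference between its own estimate and $\vartheta_{t-1}$. It sends this difference, rounded to mesh $2^{-\rho t}$, if the norm is at most $K''2^{-\rho t}$, and sends zero otherwise. The node adds the received vector to its estimate. This increases $u_1$ by a finite amount.

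For large $K''$, the test passes as long as $\|\eta\|_\infty\le2^{-\rho t}$. All later increments sum to $O(\|\eta\|_\infty)$. Hence the node's estimate satisfies (3) with a larger constant. Theorem 2(a) and $\phi_1(\rho)\le r_1\rho$ now give (7).

For the second statement, run the fusion node inside agent 1, with an internal link fast enough that $\phi_1(\rho')=r_1\rho'$, and apply A.1. ∎
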